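# Peak-Aware One-Way Trading with Stochastic Prices: Tight Limits on the Value of a Distributional Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peak-aware one-way trading (PA-OWT), a player buys one unit over $T$ rounds at prices in $[L,U]$ and also pays $C$ times its largest purchase. Bibbens et al. showed that the optimal competitive ratio has order $\sqrt{U/(L+C/T)}$. We determine how far this bound improves when prices are random and expected costs are compared. Up to universal constants, the optimal ratio becomes $1+\sqrt{U/(L+C/h)}$ for an *effective horizon* $h$. If prices at least $w$ rounds apart are independent, then $h=\min\{T,w\ln(e+wU/C)\}$. If prices are exchangeable, then $h=1$. The lower bounds hold even for players who know the price distribution, while the matching algorithms use one sample trace in the first case and no forecast in the second. For independent prices with known distributions, we also find the exact leading constant as $U/(L+C)\to\infty$. Finally, we determine, up to constants, how much worst-case robustness these gains cost.

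## 1 Introduction

One-way trading asks a player to acquire a fixed quantity at prices that are revealed one at a time [2]. Motivated by demand charges in electricity bills, Bibbens et al. [1] added a fee on the largest purchase, so that the player pays $\sum_t p_tx_t+C\max_t x_t$. They proved that the best competitive ratio is $\Theta(\sqrt\kappa)$, where $\kappa=U/(L+C/T)$.

The horizon in this bound is an effect of the peak charge. When $L=0$ and $C=U/2$, as in the case study of [1], the guarantee deteriorates like $\sqrt T$. However, the instances that force this deterioration hold the price at $U$, or at $L$, for half of the billing period. A buyer with a statistical model of prices might regard such long excursions as implausible, and [1] leaves predictions with quantified uncertainty as an open direction. We study the strongest such prediction, the true distribution of the price sequence, and ask:

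> *How far can the $\sqrt\kappa$ guarantee be improved when prices are random and their distribution is known?*

A statistical model can be wrong, which raises a second question:

> *How much of the worst-case guarantee must be given up in exchange?*

### 1.1 Contributions

For $h>0$, write $b_h=L+C/h$ and $\kappa_h=U/b_h$. Thus $\kappa=\kappa_T$, and we set $\theta=\kappa_1$. Throughout, stochastic guarantees are ratios of expected costs.

**Competitive results.** In each model below, the optimal ratio is $\Theta(1+\sqrt{\kappa_h})$, with constants that do not depend on any parameter.

| Prices | Effective horizon $h$ | Forecast needed | Theorems |
|---|---|---|---|
| Arbitrary | $T$ | none | see [1] |
| Independent at distance $\ge w$ | $\min\{T,w\ln(e+wU/C)\}$ | one trace | 3.3, 4.1 |
| Independent | $\min\{T,\ln(e+U/C)\}$ | one trace | 3.3, 4.1 |
| Exchangeable | $1$ | none | 3.5, 4.2 |

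For $L=0$ and $C=U/2$, the second row gives a ratio of order $\sqrt{\min\{T,w\ln(1+w)\}}$. The difficulty of a long billing period is therefore set by the range of dependence of its prices.

For independent prices with known distributions, Theorem 4.4 is asymptotically exact as $\theta\to\infty$. When $L=0$ and $T/\ln\theta\to\infty$, the optimal ratio is
$$(1+o(1))\sqrt{\frac{U}{8C}\ln\frac UC}.$$
In this regime, known independent prices are harder than an unknown list of prices in random order, by an unbounded factor.

**Learning-augmented results.** An algorithm with ratio $\beta$ in any of these stochastic models has worst-case ratio at least $\kappa/(48\beta)$ (Theorem 5.1). Our algorithms attain the entire consistency-robustness frontier up to constants (Theorem 5.2).

**Technical insights.** An offline cost below $C/k$ requires at least $k$ cheap rounds. If independent prices supply $k$ cheap rounds in expectation, all of them fail to appear with probability at most $e^{-k}$. A hard instance needs this probability to be about $\theta^{-1/2}$, so that the player must insure itself by buying early. Hence $k$ can be as large as $\frac12\ln\theta$, and essentially no larger. With exchangeable prices, a large supply of cheap rounds reveals itself early, and an optimistic running estimate of the offline cost removes the logarithm.

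### 1.2 Related Work

**Online search.** The closest work is [1]. We use its description of the offline optimum and the purchasing rule of its algorithm PAWS. Its guarantees concern adversarial prices, and we know of no earlier prophet or random-order bounds for PA-OWT. Consistency-robustness trade-offs with decision advice appear in [1] and, without a peak charge, in [3]. Theorem 5.1 uses the same type of common-prefix argument.

**Prophet inequalities for costs.** Esfandiari et al. [4] showed that no bounded ratio is possible when selecting a single cost. Our lower bounds build on the standard example of a sure cost followed by a risky one [4, 5]. Hill [6] determined the possible gaps for bounded independent variables, and Lemma 4.3 is a form of his inequality. Recent work treats a single choice with costs in a bounded range [7, 8], and Qin et al. [9] treat separable convex costs. None of these models has a peak charge.

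The nearest precedent for our logarithm is due to Livanos and Mehta [10]. For a fixed distribution in an extreme-value domain of attraction, they show that one threshold is constant-competitive for buying $k\ge\log n$ of $n$ i.i.d. items. In PA-OWT, the number of purchases is itself a decision, and our bounds are uniform over distributions.

**Samples and random order.** Setting a threshold from one sample goes back to [11, 12]. Estimating a dual price from a prefix with a proportionally scaled budget is standard in online linear programming [13]. Our concentration argument uses Hölder's inequality as in Janson [14].

## 2 Problem and Preliminaries

### 2.1 Problem Formulation

The player knows $T$, $C>0$ and $0\le L\le U$. In round $t$ it sees $p_t\in[L,U]$ and irrevocably buys $x_t\ge0$. It must ensure $\sum_tx_t\ge1$, and it pays
$$\mathrm{Cost}(\mathrm{ALG})=\sum_{t=1}^Tp_tx_t+C\max_t x_t.$$
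Let $\lambda$ denote the optimal offline cost, and let $M=\mathbb E\lambda$ when prices are random. For a class $\mathcal P$ of distributions on $[L,U]^T$, define
$$R(\mathcal P)=\sup_{P\in\mathcal P}\ \inf_{\mathrm{ALG}}\ \frac{\mathbb E_P\,\mathrm{Cost}(\mathrm{ALG})}{\mathbb E_P\,\lambda}.$$
The online algorithm in this definition may depend on $P$. We consider two kinds of classes.

- For $w\in[T]$, the class $\mathcal D_w$ contains the distributions with *memory* $w$: the prices in any set of rounds with pairwise distances at least $w$ are mutually independent. Thus $\mathcal D_1$ consists of the product distributions, and $\mathcal D_T$ contains all distributions.
- The class $\mathcal X$ contains the *exchangeable* distributions, which are invariant under permutations of the rounds. It includes every fixed list of prices in uniformly random order.

### 2.2 Preliminaries & Assumptions

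**Assumption 1.** $T\ge2$ and $\kappa\ge1$.

This excludes only trivial cases, since for $\kappa<1$ uniform purchasing costs at most $U+C/T\le2b_T\le2\lambda$. Under Assumption 1 we have $b_T\le\lambda\le2U$.

Averaging an algorithm's purchases over its internal randomness does not increase its cost, by convexity. It therefore suffices to prove lower bounds for deterministic algorithms.

Let $F(u)=\sum_t(u-p_t)_+$. This function is convex, vanishes at $0$, and is strictly increasing where it is positive.

**Lemma 2.1** ([1, Lemma 3.1], with LP duality)**.** *The offline cost satisfies $F(\lambda)=C$. Consequently, $\lambda\le u$ if and only if $F(u)\ge C$.*

## 3 Competitive Algorithms for Stochastic Prices

This section proves the upper bounds in the table. We make no attempt to optimize their constants.

### 3.1 Designing the Water Level

We run the purchasing rule of PAWS with a larger rate cap and a water level that may change over time.

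> **Algorithm 1.** *Input:* levels $\Phi_t\in[0,U]$, with $\Phi_t$ available in round $t$.
>
> Set $r\gets1$ and $m\gets U/C$. For $t=1,\dots,T$:
> 1. $d_t\gets(\Phi_t-p_t)_+/C$
> 2. $x_t\gets\max\{\min\{r,d_t\},\ r-(T-t)m\}$
> 3. $r\gets r-x_t$

We say that the levels *fail* if $\sum_t(\Phi_t-p_t)_+<C$.

**Lemma 3.1.** *Algorithm 1 is feasible and costs at most $2U$. Unless the levels fail, it costs at most $2\max_t\Phi_t$.*

*Proof.* We follow the argument of [1]. Since $Tm\ge1$, induction gives $r\le(T-t+1)m$ at the start of round $t$. Also $d_t\le m$. The algorithm therefore buys exactly one unit with peak at most $m$, at cost at most $2U$.

Suppose that $r-(T-t)m>\min\{r,d_t\}$ in some round, and let $t$ be the first such round. Then $d_t<r-(T-t)m$, and each earlier purchase $x_s$ equals $d_s$. Hence
$$\sum_sd_s\le(1-r)+d_t+(T-t)m<1,$$
and the levels fail. If there is no such round, then $x_t\le d_t$ throughout. The purchase cost and the peak charge are then each at most $\max_t\Phi_t$. ∎

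Given a parameter $a\ge1$ and estimates $\hat\lambda_t\ge b_T$ of the offline cost, we use
$$\Phi_t=a\min\{\hat\lambda_t,B\},\qquad B=U/a^2. \tag{1}$$
The two algorithms differ only in their estimates.

- **TRACE** receives one independent sample of the whole price sequence. It sets every $\hat\lambda_t$ to the offline cost $\lambda'$ of that sample.
- **LEARN** receives no forecast. It sets $\hat\lambda_t=\max\{b_T,z_t\}$, where $z_t$ is the unique solution of
$$(z_t-L)+\sum_{s\le t}(z_t-p_s)_+=\frac{Ct}{T}. \tag{2}$$

Equation (2) is the offline equation for the observed prefix, with a prorated peak charge and one imaginary round at price $L$. The imaginary round keeps the level low at the start.

### 3.2 Competitive Analysis for Bounded Memory

Fix $w$, and let
$$\ell=w\ln(e+wU/C),\qquad u_0=\frac{C}{100\,\ell}.$$
The next lemma shows that the offline cost is concentrated at scales below $u_0$. Its proof is in Appendix A.

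**Lemma 3.2.** *Let $P\in\mathcal D_w$.*

*(a) If $0<u\le u_0$ and $13u<M$, then $\Pr[\lambda\le u]\le u/U$.*

*(b) If $2M\le u_0$, then $\Pr[\lambda>22M]\le2M/U$.*

**Theorem 3.3.** *Let $h=\min\{T,\ell\}$ and $a\ge\max\{4400,\sqrt{\kappa_h}\}$. For every $P\in\mathcal D_w$, TRACE has expected cost $O(aM)$.*

*Proof.* The choice of $a$ gives $B\le b_h$. Put $u=\min\{M,B\}/200$. If $\lambda'\ge u$, the level is at least $au$. Lemmas 2.1 and 3.1 then give
$$\mathbb E\,\mathrm{Cost}\le2aM+2U\bigl(\Pr[\lambda'<u]+\Pr[\lambda>au]\bigr).$$
We show that both probabilities are $O(aM/U)$. Note first that if $M\ge B/400$, Markov's inequality gives
$$\Pr[\lambda>au]\le\frac{M}{au}=O\Bigl(\frac{M}{aB}\Bigr)=O\Bigl(\frac{aM}{U}\Bigr). \tag{3}$$

*Case: $b_h\le2b_T$.* Every offline cost is at least $b_T\ge B/2$. Thus $\lambda'\ge u$ always, and (3) applies.

*Case: $b_h>2b_T$.* Here $h=\ell$ and $L<b_h/2$, so
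$$B\le b_h<2C/\ell=200u_0.$$
Hence $u\le u_0$, and Lemma 3.2(a) gives $\Pr[\lambda'<u]\le M/U$. If $M\ge B/400$, we conclude with (3). Otherwise $2M\le u_0$ and $au=aM/200\ge22M$, and we conclude with Lemma 3.2(b). ∎

### 3.3 Competitive Analysis for Exchangeable Prices

We need two facts about random positions, also proved in Appendix A.

**Lemma 3.4.** *Let $t_1<\dots<t_n$ be a uniformly random $n$-subset of $[T]$, where $n\ge1$, and let $t_{n+1}=T+1$. Then, for every $\delta>0$,*
$$\mathbb E\max_{1\le i\le n+1}\frac{t_i}{i}\le\frac{3T}{n},\qquad \Pr\Bigl[\sum_{i=1}^nt_i<\delta nT\Bigr]\le(e^2\delta)^n.$$

**Theorem 3.5.** *Let $a\ge\max\{60,\sqrt\theta\}$. For every $P\in\mathcal X$, LEARN has expected cost at most $128aM$.*

*Proof.* Condition on the multiset of prices. Then $\lambda$ is fixed and the order is uniformly random. Since $F(\lambda)=C$, at least $n=\lceil C/\lambda\rceil$ prices are below $\lambda$. Mark $n$ of them before shuffling, and let $t_1<\dots<t_n$ be their positions. Note that $B\le b_1$.

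*The levels are low on average.* Suppose that $j$ marked prices have arrived by round $t$. For $z\ge\lambda$, the left side of (2) evaluated at $z$ is at least $(j+1)(z-\lambda)$. Therefore
$$\hat\lambda_t\le\lambda+\frac CT\cdot\frac{t}{j+1}\le\lambda+\frac CT\cdot\frac{t_{j+1}}{j+1}.$$
By Lemma 3.4, $\mathbb E\max_t\Phi_t\le a(\lambda+3C/n)\le4a\lambda$.

*The levels rarely fail.* If $z_t<\lambda$, convexity gives $F(z_t)\le Cz_t/\lambda$. Then (2) implies $z_t(1+C/\lambda)\ge L+Ct/T\ge b_1t/T$. So, whether or not $z_t<\lambda$,
$$z_t\ge\frac tT\cdot\frac{\lambda b_1}{\lambda+b_1},\qquad\text{and hence}\qquad \Phi_t\ge\frac{at}{2T}\min\{\lambda,B\}.$$
Failure implies $\sum_i(\Phi_{t_i}-\lambda)<C\le n\lambda$. It therefore implies $\sum_it_i<\delta nT$ for $\delta=4\lambda/(a\min\{\lambda,B\})$. By Lemma 3.4,
$$\Pr[\text{failure}]\le\min\Bigl\{1,\Bigl(\frac{30\lambda}{a\min\{\lambda,B\}}\Bigr)^n\Bigr\}.$$
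If $\lambda\ge B$, this is at most $30\lambda/(aB)$. If $\lambda<B$, it is at most $(30/a)2^{1-n}\le30/(an)$, and we use $B\le L+C\le2n\lambda$. In both cases the probability is at most $60\lambda/(aB)=60a\lambda/U$.

Lemma 3.1 now bounds the conditional expected cost by $8a\lambda+120a\lambda$. ∎

## 4 Fundamental Limits

We now show that full knowledge of the distribution improves on these algorithms by at most a constant factor, in the worst case over each class. All three constructions use the following observation.

**Observation.** *Suppose that all prices before a given round are at least $p$ and that, independently of them, all remaining prices equal $U$ with probability $p/U$. Then every online algorithm has expected cost at least $p$.*

Indeed, an algorithm that buys $z$ before that round pays at least $pz+(p/U)\,U(1-z)_+\ge p$ in expectation. The task is to offer the offline optimum many cheap rounds while keeping this risk alive.

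### 4.1 Lower Bounds on the Effective Horizon

**Theorem 4.1.** *For $h=\min\{T,w\ln(e+wU/C)\}$, we have $R(\mathcal D_w)\ge\sqrt{\kappa_h}/15$.*

*Proof.* Write $b=b_h$ and $\alpha=\sqrt{\kappa_h}$. We may assume $\alpha\ge2$. Set
$$p=\frac U\alpha=\alpha b,\qquad k=\Bigl\lfloor\frac T2\Bigr\rfloor,\qquad v=\min\{w,k\},\qquad n=\min\Bigl\{\lfloor\log_2\alpha\rfloor,\Bigl\lfloor\frac kv\Bigr\rfloor\Bigr\}\ge1.$$
Consider the random sequence
$$\underbrace{p,\dots,p}_{\lceil T/2\rceil},\ \underbrace{Y_1,\dots,Y_1}_{v},\ \dots,\ \underbrace{Y_n,\dots,Y_n}_{v},\ \underbrace{U,\dots,U}_{k-nv}.$$
The $Y_i$ are independent, equal to $U$ with probability $q=\alpha^{-1/n}\le1/2$, and equal to $L$ otherwise. This distribution has memory $w$. Since $q^n=p/U$, every algorithm pays at least $p$ in expectation.

Let $N$ count the indices with $Y_i=L$. The event $N=0$ contributes at most $(p+2C/T)/\alpha\le2b$ to $M$. If $N\ge1$, then $\lambda\le L+C/(vN)$. Since $N$ is binomial,
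$$\mathbb E\Bigl[\frac1N;N\ge1\Bigr]\le\mathbb E\frac{2}{N+1}\le\frac{2}{(n+1)(1-q)}\le\frac4{n+1}.$$

We claim that $C/((n+1)v)\le3b$. If $n=\lfloor k/v\rfloor$, this follows from $(n+1)v>k\ge T/3$. Otherwise $v=w$ and $n+1>\log_2\alpha$. In that case, let $y=C/(wb)$, and note that $y\le h/w$. Either $y\le1$, or
$$y\le\ln(e+wU/C)=\ln(e+\alpha^2/y)\le\ln(e+\alpha^2)\le2\log_2\alpha.$$
Either way $y\le2(n+1)$, which proves the claim.

Altogether $M\le2b+L+12b\le15b$, so the ratio is at least $p/(15b)=\alpha/15$. ∎

**Theorem 4.2.** $R(\mathcal X)\ge\sqrt\theta/6$.

*Proof.* Let $\alpha=\sqrt\theta$, which we may assume is at least $1$, and let $p=U/\alpha=\alpha b_1$. Shuffle uniformly a list consisting of one price $p$, one risky price, and $T-2$ copies of $U$. The risky price is $U$ with probability $1/\alpha$ and $L$ otherwise. Then $M\le b_1+(p+C)/\alpha\le3b_1$.

Reveal the shuffle, but not the risky value, to the algorithm in advance. This can only help it. With probability $1/2$, the price $p$ precedes the risky round, and the Observation applies to that round. The expected cost is thus at least $p/2$. ∎

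Together with Section 3, these theorems establish the table in Section 1.1.

### 4.2 The Exact Constant for Independent Prices

The upper bound uses the following form of Hill's inequality [6]. Appendix A includes a short proof.

**Lemma 4.3.** *Let $X_1,\dots,X_T$ be independent with values in $[u,U]$, where $0<u<U$. There is a stopping time $\tau\le T$ with*
$$\mathbb EX_\tau\le\Bigl(1+\tfrac12\sqrt{U/u}\Bigr)\,\mathbb E\min_tX_t.$$

**Theorem 4.4.** *Let $n=T-1$ and $h^*=n\bigl(1-\theta^{-1/(2n)}\bigr)$. As $\theta=U/(L+C)\to\infty$, uniformly in the other parameters,*
$$R(\mathcal D_1)=\Bigl(\frac12+o(1)\Bigr)\sqrt{\frac{U}{L+C/h^*}}.$$

The horizon $h^*$ is asymptotic to $T-1$ when $T\ll\ln\theta$, and to $\frac12\ln\theta$ when $T\gg\ln\theta$.

*Proof.* Write $b=b_{h^*}$ and $\alpha=\sqrt{U/b}$. For $\theta\ge e^2$ we have $\frac12\le h^*\le\frac12\ln\theta$. Hence $\theta/2\le\alpha^2\le\theta\ln\theta$, and $\ln\alpha=(\frac12+o(1))\ln\theta$. We will use twice the inequality
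$$n(1-q)\ge q\ln(q^{-n}),\qquad 0<q\le1. \tag{4}$$

**Lower bound.** Let the first price be $p=U/\alpha=\alpha b$. Let each later price independently be $U$ with probability $q=\alpha^{-1/n}$, and $L$ otherwise. By the Observation, every algorithm pays at least $p$ in expectation.

The number $N$ of later prices equal to $L$ is binomial, with mean $\mu=n(1-q)$ and variance $q\mu$. The function $s\mapsto n(1-e^{-s/n})$ is increasing and concave, and it vanishes at $0$. Comparing its values at $\ln\alpha$ and $\frac12\ln\theta$ gives $\mu=(1+o(1))h^*$. Moreover,
$$\mathbb E\Bigl[\frac1{N^2};N\ge1\Bigr]\le\mathbb E\frac6{(N+1)(N+2)}\le\frac6{\mu^2}.$$
By the Cauchy–Schwarz inequality and (4),
$$\mathbb E\Bigl[\frac\mu N;N\ge1\Bigr]\le1+\mathbb E\Bigl[\frac{\mu-N}{N};N\ge1\Bigr]\le1+\sqrt{\frac{6q}{\mu}}\le1+\sqrt{\frac6{\ln\alpha}}.$$
Since $C/\alpha\le bh^*/\alpha=o(b)$, we obtain
$$M\le\frac{p+C}{\alpha}+L+(1+o(1))\frac C{h^*}=(2+o(1))b.$$
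The ratio is therefore at least $(\frac12-o(1))\alpha$.

**Upper bound.** Fix $\varepsilon\in(0,1)$ and $P\in\mathcal D_1$, and take $u_0$ with $w=1$. If $2M\le u_0$, run Algorithm 1 with the constant level $\min\{22M,U\}$. By Lemmas 3.1 and 3.2(b), its expected cost is at most $48M$.

We may therefore assume $2M>u_0$. If $L\ge C$, then $M\ge b_1/2$. If $L<C$, then $M>u_0/2\ge b_1/(400\ln(e+2\theta))$. In both cases,
$$b_1=O(M\ln\theta). \tag{5}$$
Now let $N$ count the rounds $t\ge2$ with $p_t\le2b_1$, and let $\mu=\mathbb EN$.

*Case: $\mu\ge(1+\varepsilon)h^*$.* By independence, the AM–GM inequality and Bernoulli's inequality,
$$\Pr[N=0]\le(1-\mu/n)^n\le(1-h^*/n)^{(1+\varepsilon)n}=\theta^{-(1+\varepsilon)/2}.$$
Buy the whole unit at the first price that is at most $2b_1$, or in the last round if there is none. The expected cost is at most $b_1(3+\theta^{(1-\varepsilon)/2})$, which is $o(\alpha)M$ by (5).

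*Case: $\mu<(1+\varepsilon)h^*$.* We first show that $\eta=\Pr[N\ge(1+2\varepsilon)h^*]$ is $o(1)$. If $(1+2\varepsilon)h^*>n$, then $\eta=0$. Otherwise $1-h^*/n\ge2\varepsilon/3$, and (4) with $q=1-h^*/n$ gives $h^*\ge(\varepsilon/3)\ln\theta$. Chebyshev's inequality then yields $\eta\le2/(\varepsilon^2h^*)=o(1)$.

If $p_1\le2b_1$, buy the whole unit immediately, at cost at most $3b_1$. Otherwise, condition on $p_1$ and define
$$u=L+\frac{C}{(1+2\varepsilon)h^*}\le2b_1,\qquad X_t=\max\{p_t,u\}.$$
Whenever $N<(1+2\varepsilon)h^*$, we have $F(u)\le N(u-L)<C$, and so $\lambda>u$. Since also $\lambda\ge\min_tp_t$,
$$u\le\mathbb E[\min_tX_t\mid p_1]\le\mathbb E[\lambda\mid p_1]+\eta u.$$
It follows that $\mathbb E[\min_tX_t\mid p_1]\le\mathbb E[\lambda\mid p_1]/(1-\eta)$.

Buy the whole unit at the stopping time of Lemma 4.3, paying a peak charge of $C\le b_1$. Averaging over $p_1$ and using $u\ge b/(1+2\varepsilon)$, we get
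$$\mathbb E\,\mathrm{Cost}\le3b_1+\Bigl(1+\frac\alpha2\sqrt{1+2\varepsilon}\Bigr)\frac{M}{1-\eta}=\Bigl(\frac{\sqrt{1+2\varepsilon}}2+o(1)\Bigr)\alpha M,$$
where the last step uses (5).

All error terms depend only on $\theta$ and $\varepsilon$. Letting $\theta\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

## 5 The Consistency-Robustness Trade-off

We now treat the stochastic model as untrusted advice. Let $\mathcal P$ be $\mathcal D_w$ or $\mathcal X$, and let $h$ be its effective horizon from the table.

An algorithm is *$\beta$-consistent* if its expected cost is at most $\beta M$ whenever prices follow some $P\in\mathcal P$ and its forecast is correct. The forecast may be $P$ itself, an independent sample from $P$, or empty. The algorithm is *$\gamma$-robust* if it costs at most $\gamma\lambda$ on every price sequence, whatever forecast it receives.

### 5.1 Lower Bound

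**Theorem 5.1.** *Every $\beta$-consistent, $\gamma$-robust algorithm satisfies*
$$\beta\ge\max\{1,\sqrt{\kappa_h}/15\},\qquad\beta\gamma\ge\kappa/48,\qquad\gamma\ge\sqrt{\kappa/48}.$$

*Proof.* The first bound follows from Section 4.1. The third follows from the second, because a $\gamma$-robust algorithm is also $\gamma$-consistent.

For the second bound, let $p=U/(4\gamma)$. If $p\le b_T$, then $\gamma\ge\kappa/4$ and we are done, so assume $p>b_T$. Suppose that a prefix of the sequence allows the whole unit to be bought offline at cost at most $2p$. Then the algorithm must buy at least half a unit within that prefix. Otherwise, continuing with price $U$ would cost it more than $U/2=\gamma\cdot2p$.

*Case: $C\ge p$.* Let every price equal $L$. This distribution lies in every class. The prefix of length $s=\lceil C/p\rceil\le\min\{T,2C/p\}$ has offline cost $L+C/s\le2p$. The algorithm's peak charge is therefore at least $C/(2s)\ge p/4$. Since $M=b_T$, we get $\beta\ge\kappa/(16\gamma)$.

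*Case: $C<p$.* Take $\lfloor T/2\rfloor$ copies of $p$ followed by $\lceil T/2\rceil$ copies of $L$. Use this fixed order for $\mathcal D_w$, and a uniformly random order for $\mathcal X$. With probability at least $1/3$ the first price is $p$. That one-round prefix has offline cost $p+C\le2p$, so the expected cost of the algorithm is at least $p/6$. Since $M\le2b_T$, we get $\beta\ge\kappa/(48\gamma)$. ∎

In particular, an algorithm that keeps the $O(\sqrt\kappa)$ worst-case guarantee of PAWS has ratio $\Omega(\sqrt\kappa)$ even for known independent prices.

### 5.2 Matching the Trade-off

**Theorem 5.2.** *Suppose that $\beta\ge\max\{1,\sqrt{\kappa_h}\}$, $\beta\gamma\ge\kappa$ and $\gamma\ge\sqrt\kappa$. Set $a=\max\{4400,\min\{\beta,\sqrt\kappa\}\}$. Then TRACE (for $\mathcal D_w$) and LEARN (for $\mathcal X$) are $O(\beta)$-consistent and $O(\gamma)$-robust.*

*Proof.* Since $a\ge\sqrt{\kappa_h}$ and $a=O(\beta)$, consistency follows from Theorems 3.3 and 3.5.

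For any prices and any trace in $[L,U]^T$, the levels in (1) lie between $\varphi=\min\{ab_T,U/a\}$ and $U/a$. If they do not fail, the cost is at most $2U/a\le(2\kappa/a)\lambda$. If they fail, then $F(\varphi)<C$, so $\lambda>\varphi$, while the cost is at most $2U$. The robustness is therefore at most $2\max\{a,\kappa/a\}=O(\gamma)$. ∎

## 6 Conclusion

Under bounded memory or exchangeability, the square-root guarantee for PA-OWT keeps its form, with the billing horizon replaced by an effective horizon. Our lower bounds show that knowing the distribution permits no further improvement beyond constants, and that each improvement costs a proportional amount of robustness.

The leading constants for exchangeable prices and for memory $w>1$ remain open. Our hard distributions are not i.i.d. in general, so we do not claim tightness for that smaller class. It would also be useful to extend Lemma 3.2 to Markov prices, with the mixing time in the role of $w$.

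## References

[1] J. Bibbens, A. Lechowicz, N. Christianson, B. Sun, M. Hajiesmaili. Peak-aware one-way trading: Competitive and learning-augmented algorithms for energy procurement. arXiv:2610.31447, 2026.

[2] R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 2001.

[3] A. Lechowicz, N. Christianson, B. Sun, N. Bashir, M. Hajiesmaili, A. Wierman, P. Shenoy. Chasing convex functions with long-term constraints. *ICML*, 2024.

[4] H. Esfandiari, M. Hajiaghayi, V. Liaghat, M. Monemizadeh. Prophet secretary. *SIAM J. Discrete Math.* 31, 2017.

[5] V. Livanos, R. Mehta. Prophet inequalities for cost minimization. arXiv:2209.07988, 2022.

[6] T. P. Hill. Prophet inequalities and order selection in optimal stopping problems. *Proc. Amer. Math. Soc.* 88, 1983.

[7] H. Li, X. Wu. Minimization prophet inequality with bounded costs. arXiv:2609.06464, 2026.

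[8] Exact tight competitive ratio for the bounded-cost minimization prophet inequality. arXiv:2612.41760.

[9] J. Qin, S. Vardi, A. Wierman. Minimization fractional prophet inequalities for sequential procurement. *Math. Oper. Res.*, 2024.

[10] V. Livanos, R. Mehta. Minimization I.I.D. prophet inequality via extreme value theory: A unified approach. arXiv:2411.19851, 2024.

[11] P. Azar, R. Kleinberg, S. M. Weinberg. Prophet inequalities with limited information. *SODA*, 2014.

[12] A. Rubinstein, J. Z. Wang, S. M. Weinberg. Optimal single-choice prophet inequalities from samples. *ITCS*, 2020.

[13] S. Agrawal, Z. Wang, Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Oper. Res.* 62, 2014.

[14] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 2004.

## A Proofs of Auxiliary Lemmas

**Proof of Lemma 3.2.** Fix $0<u\le u_0$, and put
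$$y=\frac{C}{wu}\ge100\ln(e+wU/C).$$
Let $N$ count the prices that are at most $u$. Let $Z=N/w$ and $\nu=\mathbb EZ$. Split $N=N_1+\dots+N_w$ according to the round modulo $w$. Each $N_j$ is a sum of independent indicators, so Hölder's inequality gives, for every real $s$,
$$\mathbb Ee^{sZ}\le\prod_{j=1}^w\bigl(\mathbb Ee^{sN_j}\bigr)^{1/w}\le e^{\nu(e^s-1)}.$$

If $\lambda\le u$, then $C\le F(u)\le Nu$, so $Z\ge y$. If $\lambda>11u$, then $10uN\le F(11u)<C$, so $Z<y/10$.

When $\nu\le y/3$, take $s=1$ to get
$$\Pr[Z\ge y]\le e^{(e-1)y/3-y}\le e^{-y/10}.$$
When $\nu>y/3$, take $s=-1$ to get
$$\Pr[Z<y/10]\le e^{y/10-(1-1/e)y/3}\le e^{-y/10}.$$
Since $y\ge100$, we have $ye^{-y/10}\le e^{-y/20}\le C/(wU)$, and so $e^{-y/10}\le u/U$. We conclude that
$$\min\{\Pr[\lambda\le u],\ \Pr[\lambda>11u]\}\le\min\{u/U,\ 1/4\}. \tag{6}$$

For (a), suppose that $\Pr[\lambda>11u]\le u/U$. Since $\lambda\le2U$, this gives $M\le13u$, a contradiction. So (6) bounds $\Pr[\lambda\le u]$.

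For (b), take $u=2M$. Markov's inequality gives $\Pr[\lambda\le u]\ge1/2$, so (6) bounds $\Pr[\lambda>11u]$. ∎

**Proof of Lemma 3.4.** Put $t_0=0$. The $n+1$ gaps $t_i-t_{i-1}$ are exchangeable. Their averages $t_i/i$, taken in the order $i=n+1,\dots,1$, therefore form a martingale ending at $t_1$. From $\Pr[t_1>s]=\binom{T-s}{n}/\binom Tn$ we obtain
$$\mathbb Et_1^2\le2\sum_{s\ge0}(s+1)\Pr[t_1>s]=2\binom{T+2}{n+2}\Big/\binom Tn\le2(T/n)^2.$$
Doob's $L^2$ inequality bounds the expected maximum by $2\sqrt2\,T/n\le3T/n$.

For the second claim, at most $S^n/n!$ ordered $n$-tuples of positive integers have sum at most $S=\delta nT$. Each $n$-subset accounts for $n!$ tuples, and there are at least $(T/n)^n$ subsets in total. The probability is thus at most $\delta^nn^{2n}/(n!)^2\le(e^2\delta)^n$. ∎

**Proof of Lemma 4.3.** Rescale to $Y_t=(X_t-u)/(U-u)\in[0,1]$. Define $v_{T+1}=1$ and $v_t=\mathbb E\min\{Y_t,v_{t+1}\}$. Stopping at the first $t$ with $Y_t\le v_{t+1}$ gives $\mathbb EY_\tau=v_1$.

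Let $W_t=\min\{1,Y_t,\dots,Y_T\}$. We show by backward induction that $\mathbb E\min\{W_t,s\}\ge sv_t$ for $0\le s\le v_t$. This is clear for $t=T+1$. For the inductive step, independence and $s\le v_t\le v_{t+1}$ give
$$\mathbb E\min\{W_t,s\}\ge v_{t+1}\,\mathbb E\min\{Y_t,s\}\ge s\,\mathbb E\min\{Y_t,v_{t+1}\}=sv_t.$$
In particular, $\mathbb EW_1\ge v_1^2$.

Write $A=\mathbb E\min_tX_t$, so that $A\ge u+(U-u)v_1^2$. Using $\sqrt{u(A-u)}\le A/2$, we conclude that
$$\mathbb EX_\tau=u+(U-u)v_1\le u+\sqrt{U(A-u)}\le\Bigl(1+\tfrac12\sqrt{U/u}\Bigr)A.\qquad∎$$
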